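# The Revision Lag of the Luenberger Observer for P-Time Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In P-time event graphs (P-TEGs), upper bounds on sojourn times make late events informative about early ones. The Luenberger observer of Tirpák, Zorzenon and Raisch therefore revises its estimates of past firing times. We ask how many further measurements it needs, in the worst case, before its estimate of the $k$-th firings is final. We consider consistent P-TEGs with rational bounds, under the assumptions for which the observer was designed; in particular, every internal transition can be delayed by an unobservable input. There are exactly three possibilities: the lag is bounded, it equals $\sigma k+O(1)$ for an explicit rational $\sigma>0$, or some trajectory makes the observer revise one estimate forever. The case can be determined in polynomial time if no hidden transition has its long-run period fixed by the constraints. In general, deciding that the third case does not occur is coNP-complete, even with one sensor and all time windows contained in $[0,2]$.

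## 1. Introduction

P-time event graphs (P-TEGs) describe repetitive processes whose tasks must be synchronized and completed within time windows (Khansa et al., 1996). Tirpák et al. (2026) designed an observer that computes lower estimates of their hidden firing times from the measured ones. Because of the upper bounds, this observer also reasons backwards in time. In their example, an output measured at time 31 changes the estimate of a firing that took place at time 7.

In this paper, we ask when such revisions stop. The answer determines when the record of a processed part can be closed, and whether a window of future measurements gives the same estimate as the entire future. Let $\Lambda(k)$ be the worst-case number of further rounds of measurements after which the estimate of the $k$-th firings is final. For consistent P-TEGs with rational bounds that satisfy the assumptions of Tirpák et al. (2026), we prove the following.

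- Either $\Lambda(k)=\sigma k+O(1)$ for an explicit rational $\sigma\ge0$, or $\Lambda(k)=\infty$ for all large $k$ (Theorem 12). Every rational slope $\sigma\geq 0$ occurs.
- If $\Lambda(k)=\infty$, a single trajectory causes infinitely many revisions of one estimate (Proposition 7). This happens in the very net studied by Tirpák et al.
- Finiteness of the lag is coNP-complete. It is decidable in polynomial time when no hidden transition has a forced long-run period (Theorem 14).

### 1.1 Related work

For timed event graphs, the setting of the observer of Hardouin et al. (2010), there are no upper bounds and the lag defined here is zero. Declerck and Bonhomme (2014) estimate firing sequences of timed Petri nets on a sliding horizon, relative to the data in that horizon. We ask instead when a horizon loses nothing. Delayed detectability of automata (Shu and Lin, 2013; Zhang and Giua, 2019) requires a past state to become known exactly, whereas our estimates may be final without being exact. The question is also similar in spirit to that of forecast horizons in operations management (Chand et al., 2002). To our knowledge, the lag has not been studied for P-TEGs.

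The tools of Section 3 are variants of known ones, and we prove them in the form needed. Circuit ratios govern the consistency of event graphs with time windows (Lee and Park, 2005; Munier Kordon, 2011). The infinite precedence graph is that of Zorzenon and Raisch (2025), who use it to verify consistency in polynomial time. Lemma 2 is the hill-cutting argument for one-counter automata. The periodicity in Lemma 4 is standard for unary tropical automata; see Almagor et al. (2026) and references therein. Our reduction uses the encoding of truth assignments by residues due to Stockmeyer and Meyer (1973).

**Notation.** $\mathbb N$ and $\mathbb N_0$ are the positive and the nonnegative integers, and $[\![p,q]\!]=[p,q]\cap\mathbb Z$. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Matrix powers are taken in the max-plus algebra.

## 2. Preliminaries

Consider a finite directed graph with $n$ nodes in which each arc has a *weight* and a *shift* in $\{-1,0,1\}$. Walks may repeat nodes. The weight $w(\pi)$ and shift $s(\pi)$ of a walk $\pi$ are the sums over its arcs. For $\lambda\in\mathbb R$, its *reduced weight* is
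$$w_\lambda(\pi)=w(\pi)-\lambda s(\pi).$$
A closed walk $c$ is *forward* if $s(c)>0$ and *backward* if $s(c)<0$. In both cases its *rate* is $w(c)/s(c)$. A *circuit* is an elementary closed walk.

A *descent of depth* $m\ge1$ is a walk of shift $-m$ whose proper prefixes all have shift greater than $-m$. A descent of depth 1 is a *step*. Cutting a descent where its shift first reaches $-1,-2,\dots$ shows that descents of depth $m$ are exactly the concatenations of $m$ steps.

A closed walk formed by consecutive steps is a *closed subdescent*. Any $n$ consecutive steps contain one, and deleting it leaves a descent or the empty walk.

## 3. P-time event graphs

This section describes the model and collects estimates on its constraint graph.

### 3.1 Model assumptions

A P-TEG is a Petri net in which each place has one upstream transition, one downstream transition, and a time window $[\tau^-,\tau^+]$ with $0\le\tau^-\le\tau^+\le\infty$. We keep the assumptions of Tirpák et al. (2026):

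- **A1.** Every place initially holds at most one token.
- **A2.** Every input or output transition is attached to one internal transition, by an empty place with window $[0,\infty)$.
- **A3.** Initial tokens arrive at time 0.
- **A4.** Every internal transition has its own unobservable input, which may delay it.

Let $V=[\![1,n]\!]$ consist of the internal transitions and the observable inputs. The set $O\subseteq V$ of *sensors* consists of the observable inputs and the transitions attached to an output. The other elements of $V$ are *hidden*.

Let $x_i(k)\in\mathbb R$ be the $k$-th firing time of $i$, with $x_i(0)=0$. We call $x$ a *trajectory* if every $x_i$ is nondecreasing and every place from $j\in V$ to $i\in V$ with $\mu$ initial tokens satisfies
$$\tau^-\le x_i(k)-x_j(k-\mu)\le\tau^+\qquad(k\ge1).$$
By A4, every such $x$ occurs under the earliest firing rule: let the unobservable input of each internal transition $i$ fire at the times $x_i(k)$. We add two assumptions:

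- **A5.** The P-TEG is *consistent*, i.e., it has a trajectory.
- **A6.** All finite bounds are integers, at most $W\in\mathbb N$.

Rational bounds reduce to A6 by a change of time unit. Firing times remain real. We use the following constants, which are not optimized:
$$\kappa=6n^4W,\qquad K=3n^2\kappa,\qquad Q=\operatorname{lcm}(1,\dots,n).$$

### 3.2 Graph representation

The *static graph* $G$ has node set $V$. A place as above gives an arc $j\to i$ of shift $\mu$ and weight $\tau^-$. If $\tau^+<\infty$, it also gives an arc $i\to j$ of shift $-\mu$ and weight $-\tau^+$. In addition, every node has an *idle loop* of shift 1 and weight 0.

The *precedence graph* $\mathcal G$ has a node $(i,k)$, of *level* $k$, for each $i\in V$ and $k\in\mathbb N_0$. All nodes of level 0 are merged into a *root* $o$. An arc $j\to i$ of shift $s$ gives arcs $(j,k)\to(i,k+s)$ of the same weight, whenever both levels are nonnegative and not both zero. Trajectories are exactly the real vectors $x$ with $x_o=0$ and $x_b\ge x_a+w$ for every arc $a\to b$ of weight $w$.

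We speak of *walks* in $G$ and of *paths* in $\mathcal G$; paths may also repeat nodes. A walk, started at a given level, lifts to a *root-free* path if all its levels are positive.

Let $d(a,b)$ be the supremal weight of a path from $a$ to $b$. Every trajectory satisfies $x_b\ge x_a+d(a,b)$. By A5 and A6, $d(a,a)=0$, and $d(a,b)$ is either $-\infty$ or an integer attained by an *optimal* path. The idle loops give $d(o,b)\ge0$.

### 3.3 Rates

For $i,j\in V$, define:

- $\alpha_i$, the supremal rate of the forward closed walks from which $i$ is reachable;
- $\beta_j$, the infimal rate of the backward closed walks reachable from $j$;
- $\beta_{ji}$, the infimal rate of the backward closed walks that are reachable from $j$ and from which $i$ is reachable.

Clearly $\beta_j\le\beta_{ji}$. The next proof shows that $\alpha_i$ and $\beta_i$ bound the long-run period of transition $i$ from below and from above.

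**Lemma 1.** *Closed walks of shift 0 have nonpositive weight. If a backward closed walk is reachable from a forward one, the rate of the forward one is at most that of the backward one. When finite, $\alpha_i$, $\beta_j$ and $\beta_{ji}$ are attained by circuits.*

*Proof.* Fix a trajectory $x$. A walk $\pi$ from $j$ to $i$ gives $x_i(k+s(\pi))\ge x_j(k)+w(\pi)$ for all large $k$. This proves the first claim.

A forward closed walk of rate $\lambda$ at $j$ thus gives $\liminf x_j(k)/k\ge\lambda$, and a backward one of rate $\lambda'$ at $i$ gives $\limsup x_i(k)/k\le\lambda'$. If $i$ is reachable from $j$, then $\lambda\le\lambda'$.

In a strongly connected component, let $\lambda$ be the largest rate of a forward circuit or the least rate of a backward circuit. By the first two claims, all circuits of the component have $w_\lambda\le0$. Hence so do all its closed walks, which proves the last claim. ∎

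The finite values among $\alpha_i,\beta_j,\beta_{ji}$ therefore lie in $[0,nW]$ and have denominators at most $n$. Distinct values differ by at least $1/n^2$, and for any such value $\lambda$ each arc has $|w_\lambda|\le2nW$. They are computed in polynomial time by dynamic programming over walks with at most $n$ arcs.

### 3.4 Long paths

**Lemma 2.**

*(a) Every step can be replaced by a step with the same endpoints, no smaller weight, and at most $n^3$ arcs.*

*(b) If a root-free path leads from $a$ at level $l$ to $b$ at level $k$, then $d(a,b)\ge-nW\max(l-k,0)-\kappa$.*

*Proof.* Suppose that a root-free path from level $l$ to level $k$ has a peak at least $n^2$ above $\max(l,k)$. For each of the $n^2+1$ levels from $\max(l,k)$ upward, record the transitions at its last visit up to the peak and at its first visit from the peak on. Two levels $q<q'$ have the same record.

The corresponding portions from $q$ up to $q'$ and from $q'$ down to $q$ are closed walks of opposite shifts. By Lemma 1 their total weight is nonpositive. Deleting both gives a shorter path of no smaller weight, whose middle part stays at levels at least $q$.

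For (a), start the step at level 2 and take a shortest replacement. Before its last node it uses at most $n^2$ levels, and it repeats no node of $\mathcal G$.

For (b), if $k\ge l+2n$, take $n$ idle loops, an elementary walk, and further idle loops. This has weight at least $-nW$. Otherwise, take a shortest root-free path. Valleys can be cut in the same way as peaks when weights are ignored, so this path has at most $n(|l-k|+2n^2)\le n\max(l-k,0)+4n^3$ arcs. ∎

Let $F_{ij}$ be the largest weight of a step from $j$ to $i$. By Lemma 2(a), $F_{ij}\le n^3W$ and $F$ is computable in polynomial time. The largest weight of a descent of depth $m$ from $j$ to $i$ is $(F^m)_{ij}$.

**Lemma 3.** *Let $\pi$ be a descent from $j$ to $i$, and let $\beta\in\{\beta_j,\beta_{ji}\}$ be finite. Then $w_\beta(\pi)\le\kappa$. If $w_\beta(\pi)\ge-\kappa$, then any $K$ consecutive steps of $\pi$ contain a closed subdescent of rate $\beta$ and depth at most $n$.*

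*Proof.* Closed subdescents have $w_\beta\le0$. Deleting them repeatedly leaves fewer than $n$ steps, each with $w_\beta\le2n^3W$. This proves the first claim.

Split the $K$ steps into $3n\kappa$ blocks of $n$ steps, and choose a closed subdescent in each. If none has rate $\beta$, each has $w_\beta\le-1/n$. Deleting them and applying the first claim gives $w_\beta(\pi)\le\kappa-3\kappa$, a contradiction. ∎

The initial conditions enter through the functions
$$f_j(l)=d((j,l),o)+\beta_jl\quad(\text{for }\beta_j<\infty),\qquad g_h(k)=d(o,(h,k))-\alpha_hk .$$

**Lemma 4.** *We have $|f_j|\le\kappa$ and $|g_h|\le\kappa$. Both functions are $Q$-periodic on arguments at least $K$. They can be evaluated in polynomial time at arguments given in binary.*

*Proof.* A path to $o$ can be stopped at its first visit to $o$. So, with $\beta=\beta_j$, the value $f_j(l)$ is the maximum of $w_\beta$ over descents of depth $l$ from $j$. It is obtained from $F^l$ by repeated squaring, and it is at most $\kappa$ by Lemma 3.

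For the lower bound, follow an elementary walk to a backward circuit of rate $\beta$ and wind around it, stopping as soon as the shift is $-l$. At most $2n$ arcs lie outside complete turns, so $w_\beta\ge-\kappa$.

Now let $l,l'\ge K$ be congruent modulo $Q$. By Lemma 3, a best descent of depth $l$ contains a closed subdescent $c$ of depth $p\le n$ with $w_\beta(c)=0$. Cut the descent at the start of $c$. In each of the two parts, delete closed subdescents of depth divisible by $p$ until fewer than $np$ steps remain. This is possible by the pigeonhole principle, and it does not decrease $w_\beta$. Then insert copies of $c$ at the cut until the depth is $l'$. Thus $f_j(l')\ge f_j(l)$, and equality follows by symmetry.

For $g_h$, start paths at their last visit to $o$ and cut them at their last visit to each level. The proof of Lemma 2(a) applies to the resulting pieces. Closed walks formed by consecutive pieces are forward and reach $h$, so they have $w_{\alpha_h}\le0$. The proof of Lemma 3 and the arguments above then apply with walks read backwards from $h$. ∎

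## 4. Lag analysis

### 4.1 Problem description

After $N\in\mathbb N_0\cup\{\infty\}$ *rounds*, the firing times are known on the set
$$S_N=\{o\}\cup\{(j,l): j\in O,\ l\in\mathbb N,\ l\le N\}.$$
The observer of Tirpák et al. (2026) is $\hat x=M^*x_0\oplus M^*Bu\oplus M^*C^Ty$, where the entries of $M^*$ are the numbers $d(b,v)$. Supplied with the data on $S_N$, it returns
$$\hat x^{[N]}_v=\sup_{b\in S_N}\big(x_b+d(b,v)\big).\tag{1}$$
This vector satisfies all arc constraints, agrees with $x$ on $S_N$, and lies below every trajectory that does so. It is therefore the least trajectory compatible with the data. As $N$ grows, it increases to $\hat x^{[\infty]}$.

**Definition 5.** For $k\geq1$, the *revision lag* $\Lambda(k)$ is the least $L\in\mathbb N_0$ such that $\hat x^{[k+L]}(k)=\hat x^{[\infty]}(k)$ for every trajectory $x$. It is $\infty$ if there is no such $L$. The observer *settles* if $\Lambda(k)<\infty$ for all $k$.

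Section 4.2 expresses $\Lambda$ in terms of optimal paths. Section 4.3 reduces these paths to finitely many objects of the static graph, and Section 4.4 derives the growth of $\Lambda$. Measurements ordered by time instead of by round are treated in Section 5.2.

### 4.2 Decisive measurements

Let $a=(j,l)$ with $j\in O$ and $l\ge1$. We call $a$ *decisive* for a node $v$ if $d(a,v)>-\infty$ and no optimal path from $a$ to $v$ visits $S_{l-1}$.

In that case $a$ is also decisive for every node $v'$ on such a path, since an optimal path to $v'$ extends to an optimal path to $v$. We call this the *prefix property*.

**Proposition 6.** *Some trajectory satisfies $\hat x^{[l]}_v>\hat x^{[l-1]}_v$ if and only if some node of level $l$ is decisive for $v$.*

*Proof.* If an optimal path from $a$ to $v$ visits $b\in S_{l-1}$, then
$$x_a+d(a,v)=x_a+d(a,b)+d(b,v)\le x_b+d(b,v).$$
So only decisive nodes can raise (1).

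Conversely, let $a$ be decisive for $v$ and let $\theta\in(0,1]$. Define
$$x^{a,\theta}_b=\max\big\{d(o,b),\ d(o,v)+\theta-d(a,v)+d(a,b)\big\}.\tag{2}$$
This real vector satisfies all arc constraints. If $b$ lies on no optimal path from $a$ to $v$, integrality gives $d(a,b)+d(b,v)\le d(a,v)-1$. Hence
$$x^{a,\theta}_b+d(b,v)\ \begin{cases}=d(o,v)+\theta&\text{if $b$ is on an optimal path from $a$ to $v$,}\\ \le d(o,v)&\text{otherwise.}\end{cases}\tag{3}$$
Taking $b=o$ shows that $x^{a,\theta}_o=0$, so (2) is a trajectory. By (3), its estimate at $v$ rises from $d(o,v)$ to $d(o,v)+\theta$ in round $l$. ∎

Consequently,
$$k+\Lambda(k)=\sup\big(\{k\}\cup\{l:\text{ some }(j,l)\text{ is decisive for a node of level }k\}\big).\tag{4}$$
Paths cannot skip levels. By the prefix property, $\Lambda(k)=\infty$ therefore implies $\Lambda(k+1)=\infty$.

The definition of an infinite lag allows a different trajectory for each late revision. In fact one trajectory suffices.

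**Proposition 7.** *$\Lambda(k)=\infty$ if and only if, for some trajectory and some node $v$ of level $k$, the sequence $(\hat x^{[N]}_v)_N$ takes infinitely many values.*

*Proof.* Sufficiency is clear. If $\Lambda(k)=\infty$, then by (4) some $v$ of level $k$ has decisive nodes $a_1,a_2,\dots$ of levels $l_1<l_2<\cdots$. Put $\theta_\nu=1-2^{-\nu}$ and $x=\sup_\nu x^{a_\nu,\theta_\nu}$.

We check that $x$ is finite. Let $b$ have level $q$, and suppose that $l_\nu>q+n$ and $d(a_\nu,b)>-\infty$. An optimal path from $a_\nu$ to $b$ visits a node $b'$ of level $q+n$, from which it continues with a descent of depth $n$. This descent contains a backward closed walk, so $d(b',o)>-\infty$ by Lemma 4. Every trajectory is at most $-d(b',o)$ at $b'$. The second term in (2) is therefore at most $d(b',b)-d(b',o)$. There are at most $n$ choices of $b'$, so $x_b<\infty$.

Hence $x$ is a trajectory. By (3), $\hat x^{[N]}_v=d(o,v)+\theta_\nu$ whenever $l_\nu\le N<l_{\nu+1}$. ∎

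### 4.3 Channels and leaks

Information travels far into the past by winding around backward closed walks. It is new only if neither an earlier measurement nor the initial condition already implies it. We now separate these two obstructions.

**Definition 8.** A *channel* is a tuple $\chi=(j,h,p,r)$ with $j\in O$, $h\in V$, $p\in[\![1,n]\!]$ and $r\in[\![0,p-1]\!]$, such that $\beta_{jh}<\infty$ and there is a closed descent at $h$ of depth $p$ and rate $\beta_{jh}$.

Let $\rho_\chi$ be the supremum of $w_{\beta_{jh}}(\pi)$ over walks $\pi$ from $j$ to $h$ with $-s(\pi)\equiv r\pmod p$. The walks in this class that attain it are *tight*. A walk is *screened* if it has a prefix of negative shift that ends at a sensor. The channel is a *leak* if no tight walk is screened.

Appending the closed descent to a tight walk keeps it tight. In particular, the transition $h$ of a leak is hidden, given that tight walks exist as shown next.

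**Lemma 9.** *Every channel satisfies $|\rho_\chi|\le\kappa$ and has a tight walk with at most $5n^4$ arcs. If the channel is not a leak, this walk can be chosen screened. All leaks, with their values $\rho_\chi$, can be listed in polynomial time.*

*Proof.* Put $\beta=\beta_{jh}$. Every closed walk that is reachable from $j$ and reaches $h$ has $w_\beta\le0$. For backward walks this is the definition of $\beta$. For the others it follows from Lemma 1, because $h$ lies on a backward closed walk of rate $\beta$.

Track the shift modulo $p$ in the product graph on $V\times\mathbb Z_p$, which has at most $n^2$ nodes. The target $(h,-r)$ is reachable from the source $(j,0)$, thanks to the idle loops. So $\rho_\chi$ is attained by an elementary walk of the product graph, and $|\rho_\chi|\le\kappa$.

Let $T$ be the subgraph formed by the arcs of tight walks. The reduced weight of an arc of $T$ is the difference of the longest distances of its endpoints from the source. Hence every source–target walk in $T$ is tight.

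Suppose that a tight walk has a prefix of negative shift ending at a sensor node $b$ of $T$. Decompose this prefix into an elementary walk and circuits of $T$. If the elementary walk has negative shift, keep it. Otherwise one of the circuits has negative shift. In that case, go to it by an elementary walk of $T$, wind around it $2n^2$ times, and go to $b$ by an elementary walk of $T$. In either case, finish with an elementary walk of $T$ to the target. The result is tight and screened, and has at most $2n^4+3n^2\le 5n^4$ arcs.

Channels are recognized by the equation $(F^p)_{hh}=-p\beta_{jh}$. To test for a leak, use dynamic programming over walks with at most $5n^4$ arcs, recording the current node, the shift, and whether the walk is already screened. ∎

Call $(k,l)$ *admissible* for $\chi$ if $k\ge1$, $l-k\ge K$ and $l-k\equiv r\pmod p$. Define
$$\Delta_\chi(k,l)=(\beta_j-\alpha_h)k-(\beta_{jh}-\beta_j)(l-k)+\big[\rho_\chi-f_j(l)-g_h(k)\big].\tag{5}$$
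By Lemmas 4 and 9, the bracket has absolute value at most $3\kappa=K/n^2$.

**Proposition 10.** *Let $(k,l)$ be admissible for a channel $\chi=(j,h,p,r)$. Then $(j,l)$ is decisive for $(h,k)$ if and only if $\chi$ is a leak and $\Delta_\chi(k,l)>0$.*

*Proof.* Put $a=(j,l)$ and $v=(h,k)$. A root-free path from $a$ to $v$ has weight at most $\rho_\chi-\beta_{jh}(l-k)$, with equality exactly when its walk is tight.

This bound is attained. Since $5n^4\le K$, the walk of Lemma 9, started at level $l$, stays at levels at least $k$. It ends at a level congruent to $k$ modulo $p$, and copies of the closed descent complete it to a root-free path to $v$.

The best path through $o$ has weight $d(a,o)+d(o,v)$. Subtracting this from $\rho_\chi-\beta_{jh}(l-k)$ gives (5). If $\Delta_\chi(k,l)\le0$, some optimal path visits $o$, and $a$ is not decisive.

If $\Delta_\chi(k,l)>0$, the optimal paths are exactly the root-free paths from $a$ to $v$ with tight walks. Such a path visits $S_{l-1}$ if and only if its walk is screened. For a leak this never happens. For any other channel, the path constructed above can be chosen screened. ∎

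The next proposition shows that channels account for all revisions with a long lag.

**Proposition 11.** *Let $(j,l)$ be decisive for a node of level $k$, with $l\ge k+3K$. Then there are a channel $\chi=(j,h,p,r)$ and $k'\in[\![k,k+2K]\!]$ such that $(k',l)$ is admissible for $\chi$ and $(j,l)$ is decisive for $(h,k')$.*

*Proof.* Stop an optimal path at its first visit to level $k+K$, say at $(i,k+K)$. This gives a descent $\pi$ of depth $m\ge2K$ that is optimal between its endpoints. It contains a closed subdescent, so $\beta=\beta_{ji}$ is finite.

We build a competitor for $\pi$. Take a backward circuit attaining $\beta_{ji}$, an elementary walk from $j$ to one of its nodes, and an elementary walk from that node to $i$. Use the least number of turns for which the total shift is at most $-m$. Then add fewer than $n$ idle loops to make the shift exactly $-m$.

Started at level $l$, this walk stays above level $k+K-3n\ge1$, so it lifts to a path with the same endpoints as $\pi$. Fewer than $3n$ of its arcs lie outside the turns. Optimality thus gives $w_\beta(\pi)\ge-6n^2W\ge-\kappa$.

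By Lemma 3, the last $K$ steps of $\pi$ contain a closed subdescent of rate $\beta$ and depth $p\le n$. Let it start at $(h,k')$, so that $k\le k'\le k+2K\le l-K$. This subdescent shows that $\beta_{jh}\le\beta$, and $\beta_{jh}\ge\beta$ holds because $h$ reaches $i$. With $r=(l-k')\bmod p$, we obtain a channel for which $(k',l)$ is admissible. The prefix property completes the proof. ∎

### 4.4 The three regimes

Call a leak $\chi=(j,h,p,r)$ *permanent* if $\beta_{jh}=\beta_j$ and $\Delta_\chi(k,l)>0$ for some admissible pair. By (5), taking $k>K$,
$$\text{every leak with }\alpha_h<\beta_j=\beta_{jh}\text{ is permanent.}\tag{6}$$
Define the *slope*
$$\sigma=\max\left(\{0\}\cup\left\{\frac{\beta_j-\alpha_h}{\beta_{jh}-\beta_j}\ :\ (j,h,p,r)\text{ is a leak with }\beta_{jh}>\beta_j\right\}\right).\tag{7}$$

**Theorem 12.** *Under A1–A6, exactly one of the following holds.*

1. ***Bounded lag.*** *There is no permanent leak and $\sigma=0$. Then $\Lambda(k)\le3K=54n^6W$ for all $k$.*
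2. ***Linear lag.*** *There is no permanent leak and $\sigma>0$. Then $|\Lambda(k)-\sigma k|\le3K(1+\sigma)$ for all $k$.*
3. ***Endless revision.*** *There is a permanent leak. Then $\Lambda(k)=\infty$ for all large $k$. For each such $k$, some trajectory makes the observer revise an entry of $\hat x(k)$ infinitely often.*

*Proof.* Let $\chi$ be a permanent leak with witness $(k,l)$. For every $\nu\in\mathbb N$, the pair $(k,l+\nu Q)$ is admissible. By Lemma 4, it gives the same value of $\Delta_\chi$. Proposition 10 and (4) give $\Lambda(k)=\infty$, and hence the same for all larger $k$. Proposition 7 completes case 3.

Now suppose that no leak is permanent. We prove the inequality of case 2 for any $\sigma\ge0$, which also covers case 1.

*Upper bound.* Let $(j,l)$ be decisive for a node of level $k$. We may assume $l-k\ge3K$. Propositions 11 and 10 give a leak $\chi=(j,h,p,r)$ and $k'\le k+2K$ with $(k',l)$ admissible and $\Delta_\chi(k',l)>0$. Since $\chi$ is not permanent, $\beta_{jh}-\beta_j\ge1/n^2$. Dividing (5) by this difference gives $l-k'\le\sigma k'+K$. Therefore
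$$l-k\le\sigma k+2K\sigma+3K,$$
and the bound follows from (4).

*Lower bound.* There is nothing to prove if $\sigma k\le3K$. Otherwise take a leak $\chi$ attaining (7), and an integer $m\equiv r\pmod p$ with $\sigma k-K-n\le m<\sigma k-K$. Then $(k,k+m)$ is admissible, and
$$\Delta_\chi(k,k+m)\ge(\beta_{jh}-\beta_j)(\sigma k-m)-K/n^2>0.$$
By Proposition 10, $\Lambda(k)\ge m\ge\sigma k-2K$. ∎

For strongly connected static graphs, the theorem gives a rule for placing sensors.

**Corollary 13.** *Assume A1–A6, and let $G$ be strongly connected with a backward circuit. Write $\alpha$ and $\beta$ for the common values of the $\alpha_i$ and of the $\beta_j$. Then linear lag does not occur. Moreover:*

*(a) If every backward circuit of rate $\beta$ contains a sensor, the lag is bounded.*

*(b) If $\alpha<\beta$, $O\ne\emptyset$, and no backward closed walk of rate $\beta$ contains a sensor, the observer does not settle.*

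*Proof.* All $\beta_{jh}$ equal $\beta$, so $\sigma=0$.

(a) The closed descent of a channel has $w_\beta=0$ and decomposes into circuits with $w_\beta\le0$. It thus contains a backward circuit of rate $\beta$, and so visits a sensor. Appending enough copies of it to a tight walk gives a screened tight walk. Hence there are no leaks.

(b) A backward circuit of rate $\beta$, started at its first lowest point $h$, is a closed descent of some depth $p\le n$. For each sensor $j$, let $\rho_j$ be the maximum of $w_\beta$ over all walks from $j$ to $h$. Choose $r$ such that $\chi=(j,h,p,r)$ has $\rho_\chi=\rho_j$.

If $\chi$ is not a leak, a screened tight walk gives a walk of negative shift from $j$ to a sensor $j'$, with reduced weight $\rho_j-\rho_{j'}$. If this held for every sensor, iterating $j\mapsto j'$ would produce a backward closed walk of rate $\beta$ through a sensor. So there is a leak, and it is permanent by (6). ∎

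## 5. Determining the regime

### 5.1 Complexity

**Theorem 14.** *Consider P-TEGs satisfying A1–A6, with bounds given in binary.*

*(a) The slope $\sigma$ is computable in polynomial time.*

*(b) Suppose that $\alpha_h<\beta_h$ for every hidden $h$. Then the observer settles if and only if no leak has $\beta_{jh}=\beta_j$, and the regime can be determined in polynomial time.*

*(c) In general, deciding whether the observer settles is coNP-complete, and so is deciding whether $\Lambda$ is bounded. Hardness holds with one sensor and all windows contained in $[0,2]$, even under the promise that $\Lambda\equiv0$ or $\Lambda\equiv\infty$.*

*Proof.* Part (a) follows from Lemma 9. Every channel has $\alpha_h\le\beta_h\le\beta_{jh}$, so part (b) follows from (6) and Theorem 12.

*Membership in coNP.* A permanent leak not covered by (6) has $\alpha_h=\beta_j=\beta_{jh}$, so that $\Delta_\chi(k,l)=\rho_\chi-f_j(l)-g_h(k)$. By Lemma 4, we can subtract multiples of $Q$ from a witness until $k<K+Q$ and then $l<k+K+Q$. Since $Q\le n!$, this witness has polynomial size. It is verified in polynomial time by Lemmas 4 and 9. Thus failure to settle is in NP. So is unboundedness of $\Lambda$, by (a) and Theorem 12.

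*Hardness.* Take a 3-CNF formula, and assign the first primes to its variables. An integer $l$ encodes the assignment in which a variable is true when its prime divides $l$. Every assignment is encoded by infinitely many positive integers.

For a clause $\gamma$, let $\phi_\gamma(l)\in\{0,1\}$ be its truth value. The function $\phi_\gamma$ has period $p_\gamma$, the product of the at most three primes involved. This number is polynomial in the size of the formula.

The internal transitions are the only sensor $y$, two transitions $h$ and $z$, and transitions $z_{\gamma,i}$ for each clause $\gamma$ and each $i\in\mathbb Z_{p_\gamma}$. The places are as follows.

| Place | Tokens | Window |
|---|---|---|
| $z\to z$ | 1 | $[1,1]$ |
| $z_{\gamma,i+1}\to z_{\gamma,i}$ | 1 | $[\tau,\tau]$, where $\tau=1+\phi_\gamma(i+1)-\phi_\gamma(i)$ |
| $y\to z_{\gamma,0}$ | 0 | $[1-\phi_\gamma(0),\,2]$ |
| $h\to h$ | 1 | $[0,1]$ |
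| $y\to h$ and $h\to z$ | 0 | $[0,1]$ |

Denote firing times by the names of the transitions. By induction on $k$, the first two rows force
$$z(k)=k,\qquad z_{\gamma,i}(k)=k+\phi_\gamma(i+k)-\phi_\gamma(i),$$
and these sequences are nondecreasing. Every trajectory therefore satisfies
$$k-1\le h(k)\le k,\qquad k-2\le y(k)\le k-1+\min_\gamma\phi_\gamma(k)\qquad(k\ge1).\tag{8}$$
Setting $y(k)=h(k)=k-1$ for $k\ge1$ gives a trajectory $x^\circ$, so A5 holds.

Suppose that the formula is unsatisfiable. By (8), replacing $h(k)$ by $k-1$ for all $k\ge1$ in any trajectory gives a trajectory with the same measurements. Since (1) is the least such trajectory, the estimate of $h(k)$ is always $k-1$. All other hidden firing times are forced. Hence $\Lambda\equiv0$.

Suppose instead that $l\ge1$ encodes a satisfying assignment. Set $h(k)=k$ for all $k$, set $y(l)=l$, and set $y(k)=k-1$ for all other $k\ge1$. This is a trajectory. Its first $l-1$ measurements agree with those of $x^\circ$, so the estimate of $h(1)$ is 0 after round $l-1$. After round $l$ it is 1, because
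$$h(1)\ge h(l)-(l-1)\ge y(l)-(l-1)=1.$$
There are infinitely many such $l$. Hence $\Lambda(1)=\infty$, and so $\Lambda\equiv\infty$. ∎

### 5.2 Online estimation

In operation, measurements arrive in order of time. The estimate of Tirpák et al. (2026) at time $t\ge0$ is
$$\hat x^t_v=\sup\{x_b+d(b,v):\ b\in S_\infty,\ x_b\le t\}.$$
Call a trajectory *non-Zeno* if $x_i(k)\to\infty$ for all $i$. Let $D(k)$ be the infimum of the delays $\tau\ge0$ such that $\hat x^t_v=\hat x^{[\infty]}_v$ for every non-Zeno trajectory, every $v$ of level $k$, and every $t\ge x_v+\tau$. The next proposition shows that $D$ is bounded, of linear order, or eventually infinite exactly when $\Lambda$ is.

**Proposition 15.** *Assume A1–A6 and that a non-Zeno trajectory exists. Then*
$$\Lambda(k)/n-2\kappa\le D(k)\le nW\Lambda(k)+\kappa .$$
*If $\Lambda(k)=\infty$, then $\hat x^t_v$ takes infinitely many values for some non-Zeno trajectory and some $v$ of level $k$.*

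*Proof.* For the upper bound, suppose $\Lambda(k)<\infty$. By the proof of Proposition 6, the final estimate at $v$ comes from $o$ or from a decisive node $a$ of level at most $k+\Lambda(k)$. In the second case, Lemma 2(b) gives
$$x_a\le x_v-d(a,v)\le x_v+nW\Lambda(k)+\kappa.$$

Let $\xi$ be a non-Zeno trajectory. The maximum of any trajectory with the vector $(\xi_b-\xi_v)_b$ is a non-Zeno trajectory. This modification preserves (3), since $\xi_b-\xi_v+d(b,v)\le0\le d(o,v)$. Apply it to the trajectory of Proposition 7. Then $\hat x^t_v$ is a maximum of finitely many numbers below $d(o,v)+1$, and it converges to $d(o,v)+1$. This proves the last claim.

For the lower bound, let $a$ of level $k+m$ be decisive for $v$ of level $k$. Values $m<n$ give a trivial bound, so let $m\ge n$. By the prefix property, we may assume that an optimal path from $a$ to $v$ is a descent. The existence of $\xi$ makes all backward rates positive, so Lemmas 1 and 3 give $d(a,v)\le\kappa-m/n$.

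Consider the non-Zeno modification of $x^{a,1}$. By (3), the estimate at $v$ becomes final only when a node $b$ on an optimal path from $a$ to $v$ has been measured. That path is root-free and $b$ has level at least $k+m$, so $d(a,b)\ge-\kappa$ by Lemma 2(b). Again by (3),
$$x_b-x_v=-d(b,v)=d(a,b)-d(a,v)\ge m/n-2\kappa.\qquad∎$$

**Example 16.** Take sensors 1 and 2 and a hidden transition 3, with empty places $1\to2$ and $1\to3$ of window $[0,\infty)$. Add self-loop places with one token, of window $[0,\tau_2]$ at transition 2 and $[\tau_1,\tau_3]$ at transition 3, where $\tau_1<\tau_3$.

Transition 2 reaches transition 3 only through the root. For $l>k$, the best root-free path from $(1,l)$ to $(3,k)$ has weight $-\tau_3(l-k)$, and no such path meets an earlier measurement. The best path through the root has weight $-\min(\tau_2,\tau_3)\,l+\tau_1k$. By (4),
$$\Lambda(k)=\begin{cases}0&\text{if }\tau_2\le\tau_1,\\[2pt] \left\lceil\dfrac{\tau_2-\tau_1}{\tau_3-\tau_2}\,k\right\rceil-1&\text{if }\tau_1<\tau_2<\tau_3,\\[6pt] \infty&\text{if }\tau_2\ge\tau_3.\end{cases}$$
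Relaxing one deadline thus moves the net through all three regimes, and every positive rational slope occurs.

Now set $(\tau_1,\tau_2,\tau_3)=(0,1,2)$ and add an empty place $3\to2$ of window $[0,W]$. Put $m=l-k$. The path of weight $-2m$ from $(1,l)$ to $(3,k)$ competes with one of weight $-m-W$ through earlier measurements of transition 2, and one of weight $-l$ through the root. The node $(2,l)$ is never decisive for $(3,k)$. Hence $\Lambda(k)=\min(k,W)-1$, so the linear dependence on $W$ in case 1 of Theorem 12 cannot be improved.

**Example 17.** The net of Tirpák et al. (2026, Fig. 1) has a self-loop place with one token and window $[2,10]$ at transition 1. It has empty places $1\to2$, $2\to3$ and $1\to3$, with windows $[0,5]$, $[0,0]$ and $[1,\infty)$. Transition 3 is measured, and an observable input feeds transition 2.

The channel $(3,1,1,0)$ has $\rho_\chi=-5$. Its tight walks move between 3 and 2 at shift zero, pass to 1, and then use only the backward loop at 1. None is screened, so the channel is a leak. Since $\alpha_1=2<10=\beta_3=\beta_{31}$, the leak is permanent.

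For an explicit witness, let the observable input fire at times $1,2,\dots$, and take
$$x_1(k)=10k,\qquad x_2(k)=x_3(k)=10k+5-1/k .$$
All windows are respected, and $\hat x^{[N]}_1(1)=10-1/N$ for every $N\ge1$. Every output of this trajectory changes the estimate of the first firing of transition 1.
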